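\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\Bu{\mathfrak{B}_u}
\def\Bo{\mathfrak{B}_o}
\def\Brc{\mathfrak{B}_{rc}}
\def\Tmix{T_{\mathrm{mix}}}
\def\eps{\varepsilon}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cO{\mathcal{O}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\def\Var{\mathrm{Var}}
\def\capa{\mathrm{cap}}

\title{Scaling Windows of the Swendsen-Wang Algorithm\\ on the Mean-Field Potts Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the mixing time of the Swendsen-Wang algorithm for the $q$-state ferromagnetic Potts model on the $n$-vertex complete graph, for each $q\ge3$ and uniformly over all edge probabilities $B/n\in(0,1)$. For constant $B$, Galanis, \v{S}tefankovi\v{c} and Vigoda found four regimes, separated by two critical points $\Bu<\Brc$. We allow $B$ to depend on $n$ in an arbitrary way. With $\Delta$ the free energy barrier and $\Bo$ the ordered/disordered transition point, the mixing time has order
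(i) $\min\{(\Bu-B)^{-1/2},n^{1/3}\}$ for $B\le\Bu$,
(ii) $\min\{(B-\Bu)^{-1/2},n^{1/3}\}e^{n\Delta}$ for $\Bu\le B\le\Bo$,
(iii) $e^{n\Delta}+\log n$ for $\Bo\le B\le\Brc$, and
(iv) $1+\log(n/B)$ for $B\ge\Brc$.
In particular, the scaling window at $\Bu$ has width $n^{-2/3}$, logarithmic mixing persists to a distance of order $(\log\log n/n)^{1/3}$ below $\Brc$, and both crossovers to exponential mixing are described completely.
\end{abstract}

\section{Introduction}

The mixing time of a Markov chain for a spin system can jump from logarithmic to exponential as the temperature crosses a critical value. In a finite system the jump is spread over a range of temperatures that shrinks with the size of the system. This paper describes that range, and the mixing time throughout it, for the Swendsen-Wang algorithm on the complete graph.

Fix an integer $q\ge3$, let $0<B<n$ and put $p=B/n$. A configuration of the mean-field Potts model is a coloring $\sigma:[n]\to[q]$ of the vertices of the complete graph. If $m(\sigma)$ counts its monochromatic edges, the Gibbs distribution is
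\[
\mu(\sigma)=Z^{-1}(1-p)^{-m(\sigma)},
\]
with $Z$ the partition function. The model has three critical points $\Bu<\Bo<\Brc$:
\[
\Bu=\min_{z>0}\Big\{z+\frac{qz}{e^z-1}\Big\},\qquad \Bo=\frac{2(q-1)\ln(q-1)}{q-2},\qquad \Brc=q .
\]
The disordered phase dominates below $\Bo$ and the ordered phases dominate above it. For $\Bu<B<\Brc$ both are locally stable. In this interval the free energy
\[
\Psi_1(z)=-z\ln z-(1-z)\ln\frac{1-z}{q-1}+\frac B2\Big(z^2+\frac{(1-z)^2}{q-1}\Big)
\]
has local maxima at $u=1/q$ and at a point $a>u$, with a local minimum $s$ between them. Define the \emph{barrier}
\[
\Delta=\Delta(B)=\min\{\Psi_1(u),\Psi_1(a)\}-\Psi_1(s),
\]
and set $\Delta=0$ for $B\notin(\Bu,\Brc)$.

A step of the Swendsen-Wang (SW) algorithm has two parts.
\begin{itemize}
\item \emph{Percolation:} each monochromatic edge is declared open with probability $p$, independently. The components of the open graph are called clusters.
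\item \emph{Coloring:} the clusters receive independent uniform colors from $[q]$.
\end{itemize}
The transition matrix $P$ is reversible for $\mu$. The mixing time $\Tmix$ is the least $t$ such that $d_{TV}(P^t(\sigma,\cdot),\mu)\le1/4$ for every $\sigma$.

For $q=2$ the algorithm was analyzed by Cooper et al.~\cite{CDFR} and Long et al.~\cite{LNNP}. For $q\ge3$, Gore and Jerrum~\cite{GJ} proved slow mixing at $\Bo$. Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV} then treated every \emph{constant} $B$. They obtained $\Theta(1)$ below $\Bu$, $\Theta(n^{1/3})$ at $\Bu$, $\exp(n^{\Omega(1)})$ on $(\Bu,\Brc)$, and $\Theta(\log n)$ from $\Brc$ on. Blanca and Sinclair~\cite{BS} proved related results for the Chayes-Machta dynamics. Gheissari, Lubetzky and Peres~\cite{GLP} sharpened the slow regime to $\exp(\Theta(n))$, and Blanca and Song~\cite{BSong} proved cutoff for $B>\Brc$. Blanca, Gheissari and Zhang~\cite{BGZ} studied how mean-field dynamics leave the saddle between the phases from high-entropy starting states.

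All these works keep $B$ fixed as $n$ grows. For the Glauber dynamics, Cuff et al.~\cite{CDLLPS} also let $B$ approach $\Bu$ from below and found a window of width $n^{-2/3}$. Kim and Lee~\cite{KL} gave sharp asymptotics for that chain at fixed low temperatures.

Our main result removes the assumption that $B$ is constant from the theorem of~\cite{GSV}, with matching upper and lower bounds at every temperature.

\begin{theorem}\label{thm:main}
Let $q\ge3$ be an integer. The following hold for all $n\ge n_0(q)$ and all $0<B<n$, with implied constants that depend only on $q$.
\begin{enumerate}
\item For $B\le\Bu$, $\Tmix=\Theta\big(\min\{(\Bu-B)^{-1/2},\,n^{1/3}\}\big)$.
\item For $\Bu\le B\le\Bo$, $\Tmix=\Theta\big(\min\{(B-\Bu)^{-1/2},\,n^{1/3}\}\,e^{n\Delta(B)}\big)$.
\item For $\Bo\le B\le\Brc$, $\Tmix=\Theta\big(e^{n\Delta(B)}+\log n\big)$.
\item For $\Brc\le B<n$, $\Tmix=\Theta\big(1+\log(n/B)\big)$.
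\end{enumerate}
\end{theorem}

The two ends of the slow interval behave differently. Let $a_u>1/q$ be the critical point of $\Psi_1$ at $B=\Bu$, and put
\[
c_u=\frac43\Big(\frac{qa_u-1}{q-1}\Big)^{3/2}\frac{\sqrt2\,a_u(1-a_u)}{\sqrt{2a_u-1}},\qquad c_{rc}=\frac{2(q-1)}{3q^3(q-2)^2}.
\]

\begin{corollary}\label{cor:windows}
Let $B=B(n)$, and let $\lambda>0$ be a constant.
\begin{enumerate}
\item If $|B-\Bu|=O(n^{-2/3})$, then $\Tmix=\Theta(n^{1/3})$.
\item If $B=\Bu+(\lambda\ln n/n)^{2/3}$, then $\Tmix=\Theta\big(n^{1/3+c_u\lambda}(\log n)^{-1/3}\big)$.
\item If $B=\Brc-(\lambda\ln n/n)^{1/3}$, then $\Tmix=\Theta(n^{c_{rc}\lambda})$.
\item For $\Bo\le B\le\Brc$, $\Tmix=\Theta(\log n)$ if and only if $c_{rc}\,n(\Brc-B)^3\le\ln\ln n+O(1)$.
\item $\Tmix\le n^{O(1)}$ if and only if, for some constant $K$ and all large $n$, either $B\le\Bu+K(\ln n/n)^{2/3}$ or $B\ge\Brc-K(\ln n/n)^{1/3}$.
\end{enumerate}
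\end{corollary}

Section~\ref{sec:approach} outlines the proof. Sections~\ref{sec:phases} and~\ref{sec:rg} contain estimates on the Gibbs distribution and on one step of the chain. The slow mixing bound is proved in Section~\ref{sec:slow}, and Section~\ref{sec:basic} develops the tools for the upper bounds. Sections~\ref{sec:upper}--\ref{sec:log} finish the range $B\ge\Bo$, and Section~\ref{sec:low} finishes the range $B\le\Bo$.

\section{Proof Approach}\label{sec:approach}

\subsection{Critical points and the drift function}\label{sec:facts}

The facts in this subsection are taken from \cite[Sections 2 and 3]{GSV}; see also~\cite{CET}. Let $V(x)=-x\ln x+Bx^2/2$. For a probability vector $\alpha$ put $\Psi(\alpha)=\sum_iV(\alpha_i)$, so that $\Psi_1(z)=\Psi(z,\frac{1-z}{q-1},\dots,\frac{1-z}{q-1})$.

In $(u,1]$, the function $\Psi_1$ has no critical point for $B<\Bu$, the single one $a_u$ for $B=\Bu$, the two points $s<a$ for $\Bu<B<\Brc$, and a single one, again called $a$, for $B\ge\Brc$. Each such point $z$ satisfies $Bz>1>B\frac{1-z}{q-1}$. The global maximizers of $\Psi$ are the uniform vector when $B\le\Bo$, and the permutations of $(a,\frac{1-a}{q-1},\dots,\frac{1-a}{q-1})$ when $B\ge\Bo$.

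Let $\theta(d)$ be the largest root of $1-\theta=e^{-d\theta}$ in $[0,1]$, which is $0$ for $d\le1$. The density of the largest color class roughly follows the map
\[
F(z)=\frac1q+\Big(1-\frac1q\Big)z\,\theta(Bz).
\]
On $(1/B,1]$ we have $F'>0>F''$. The fixpoints of $F$ in $(u,1]$ are exactly the critical points listed above. Moreover $F'(a)<1$ for $B>\Bu$, and $F'(a_u)=1$ at $B=\Bu$. We write $D(z)=F(z)-z$.

\subsection{Conventions}

Put
\[
\kappa=\max\{|B-\Bu|^{1/2},\,n^{-1/3}\},\qquad \eps=q-B.
\]
We write $\lesssim$, $\gtrsim$, $\asymp$ for comparisons up to constant factors. Theorem~\ref{thm:main} says that
\begin{equation}\label{eq:goal}
\Tmix\asymp\kappa^{-1}e^{n\Delta}\quad(B\le\Bo),\qquad\qquad \Tmix\asymp e^{n\Delta}+\ln(n/B)\quad(B\ge\Bo).
\end{equation}
If it failed, the ratio of the two sides would tend to $0$ or $\infty$ along a sequence of pairs $(n,B)$ with $n\to\infty$. So it suffices to prove \eqref{eq:goal} along a subsequence of any given sequence, \emph{with constants that may depend on the subsequence}. We therefore assume that $B\to B_*\in[0,\infty]$, that $B$ stays on one side of $\Bo$, and that $n^{2/3}(B-\Bu)$, $n^{1/3}\eps$ and $n/B$ have limits in $[-\infty,\infty]$. Except in Sections~\ref{sec:large} and~\ref{sec:log}, we assume $B_*<\infty$. The letters $c,C$ denote positive constants that may change from line to line.

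We say that we are in the \emph{metastable case} if $\Bu<B<\Brc$ and $n\kappa^3\eps^3\to\infty$. When $n\eps^3\to+\infty$ we put
\[
h=\big\lceil\sqrt{n/\eps}\,\big\rceil,\qquad w=h/\sqrt\kappa .
\]
In the metastable case, $h$ is the size of a step near the saddle, $w$ is the width of the saddle, and $w=o(\kappa\eps n)$.

The color classes of a state have sizes $S=N_1\ge\dots\ge N_q$, and primes refer to the next state. The vector $(N_1,\dots,N_q)$ is itself a reversible Markov chain, the \emph{count chain}. A state is \emph{regular} if $pN_2\le1-\eta$. Here $\eta>0$ is a constant with $\Bo/q\le1-3\eta$ if $B\le\Bo$, and with $B\frac{1-a}{q-1}\le1-3\eta$ if $B\ge\Bo$. Two distributions \emph{overlap} if their total variation distance is $1-\Omega(1)$.

\subsection{Proof sketches}

\textbf{Slow mixing.} The chain can jump across the saddle in one step, so the Gibbs weight of the saddle does not by itself bound the flow between the phases. Large deviation estimates lose more than the constant factor we can afford. We instead tilt the weights so that the colors decouple, and control each color with an exact recursion that removes its largest cluster. This shows that jumps across the saddle have exponential tails on the scale $h$, uniformly up to both critical points.

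\textbf{Leaving the metastable phase.} By reversibility, the rate of climbing to the saddle is bounded below by the weight of the saddle times the rate of sliding down from it. To apply this to every starting state we need a coupling inside each phase. Near $\Brc$ the disordered phase fluctuates on a scale $h\gg\sqrt n$, too large for the isolated-vertex coupling of \cite{LNNP,GSV}. We use a product formula for $P$ in its place.

\textbf{Crossing the windows.} Near $\Bu$ the size $S$ diffuses through a window and follows its drift outside it. Near $\Brc$ it moves away from the saddle geometrically. Both mechanisms were identified in \cite{GSV} at the critical points themselves, and we prove versions that are uniform in $B$.

\section{Phases of the Gibbs distribution and fixpoints of $F$}\label{sec:phases}

\subsection{The fixpoints and the barrier}

\begin{lemma}\label{lem:F}
Suppose $B_*\ge\Bu$.
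\begin{enumerate}
\item[(a)] On $(1/B,1]$ we have $F'\asymp1\asymp-F''$. The right derivative at $1/B$ is $2(q-1)/q>1$.
\item[(b)] If $B_*=\Bu$, then $D$ has its maximum over $[1/B,1]$ at a point $z_0\to a_u$. On that interval $D(z_0)-D(z)\asymp(z-z_0)^2$, and $D(z_0)$ has the sign and the order of $B-\Bu$.
\item[(c)] If $B>\Bu$, then $1-F'(a)\asymp(B-\Bu)^{1/2}$.
\item[(d)] If $\Bu<B<\Brc$, then
\begin{equation}\label{eq:factor}
D(z)=(z-s)(a-z)\,r_1(z),\qquad \Psi_1'(z)=(z-u)(z-s)(a-z)\,r_2(z),
\end{equation}
where $r_1\asymp1$ on $[1/B,1]$, $r_2\gtrsim1$ on $(0,1)$, and $r_2\lesssim1$ on compact subsets of $(0,1)$. Further,
\[
a-s\asymp F'(s)-1\asymp(B-\Bu)^{1/2},\qquad s-u\asymp s-1/B\asymp\eps,\qquad\Delta\asymp(B-\Bu)^{3/2}\eps^3.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Inverting $d=-\ln(1-\theta)/\theta$ shows that $d\,\theta(d)$ extends analytically from $d>1$ to a neighborhood of $1$, with expansion $2(d-1)-\frac23(d-1)^2+\cdots$. With $F'>0>F''$ and compactness, this gives (a). At $B=\Bu$ we have $D(a_u)=D'(a_u)=0$ and $\partial F/\partial B>0$, so (b) follows from (a) and the implicit function theorem. Part (c) follows from (a) and (b) if $B_*=\Bu$, and from continuity otherwise.

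The formulas \eqref{eq:factor} are the remainder formulas for interpolation at the zeros of $D$ and of $\Psi_1'$; note that $\Psi_1''''(z)=-2z^{-3}-2(1-z)^{-3}$. The first gives $F'(s)-1\asymp a-s\asymp1-F'(a)$. The second gives $s-u\asymp-\Psi_1''(u)=q\eps/(q-1)$. Also $s-u=F(s)-F(1/B)\asymp s-1/B$. Integrating $\Psi_1'$ gives $\Psi_1(u)-\Psi_1(s)\asymp\eps^3$ and $\Psi_1(a)-\Psi_1(s)\asymp(a-s)^3$. One of these two has order $1$, so their minimum has the order of their product.
\end{proof}

Thus $n\Delta\asymp n\kappa^3\eps^3$ in the metastable case, and $n\Delta=O(1)$ otherwise.

\begin{proof}[Proof of Corollary~\ref{cor:windows}, assuming Theorem~\ref{thm:main}]
Let $x=B-\Bu\downarrow0$. For $z-a_u=O(\sqrt x)$,
\[
\Psi_1'(z)=\frac{qa_u-1}{q-1}\,x-\frac{2a_u-1}{2a_u^2(1-a_u)^2}(z-a_u)^2+O(x^{3/2}),
\]
and the quadratic term is strictly negative by \eqref{eq:factor}. Integrating between the two zeros gives $\Delta=c_ux^{3/2}+O(x^2)$. For $\eps\downarrow0$ and $y=O(\eps)$,
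\[
\Psi_1(u+y)-\Psi_1(u)=-\frac{q\eps}{2(q-1)}y^2+\frac{q^3(q-2)}{6(q-1)^2}y^3+O(\eps^4).
\]
Minimizing over $y\ge0$ gives $\Delta=c_{rc}\eps^3+O(\eps^4)$. Now substitute these expansions and Lemma~\ref{lem:F}(d) into Theorem~\ref{thm:main}.
\end{proof}

\subsection{The weights of the phases and of the saddle}

Write $Z(\cdot)=Z\mu(\cdot)$. By Stirling's formula, the configurations with color counts $n\alpha$ have total weight $O(e^{n\Psi(\alpha)})$, and their weight is
\begin{equation}\label{eq:stirling}
\asymp n^{-(q-1)/2}e^{n\Psi(\alpha)}\qquad\text{if }\min_i\alpha_i\gtrsim1 .
\end{equation}
The global maxima of $\Psi$ are nondegenerate. So Laplace's method gives the following fact.
\begin{equation}\label{eq:laplace}
\text{With $\mu$-probability $\Omega(1)$, $\alpha$ is within $O(n^{-1/2})$ of any given global maximizer of $\Psi$.}
\end{equation}
In the metastable case, define
\[
Z_s=\kappa^{-1/2}\eps^{-(q-1)/2}e^{n\Psi_1(s)}\asymp w\,h^{q-2}\,n^{-(q-1)/2}e^{n\Psi_1(s)}.
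\]
For a constant $K\ge0$, let $\cW_K$ be the set of states with $sn-(K+1)w\le S\le sn-Kw$ and $|N_i-\frac{n-S}{q-1}|\le h$ for $i\ge2$. These states have $N_2\le n/q$.

\begin{lemma}\label{lem:mass}
In the metastable case the following hold.
\begin{enumerate}
\item[(a)] $Z(\cW_K)\gtrsim Z_s$.
\item[(b)] Both $Z(S\le sn-2w)$ and $Z(S\ge sn+2w)$ are $\gtrsim Z_se^{n\Delta}$.
\item[(c)] If $B\ge\Bo$, then $Z(S\le sn)\lesssim Z_se^{n\Delta}$.
\item[(d)] If $B\le\Bo$, there is a constant $\delta_0>0$ such that the complement of
\[
\cM_0=\{\text{regular states with }S\le sn\}\cup\{S\le(s-\delta_0)n\}
\]
has weight $\lesssim Z_se^{n\Delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\cW_K$ we have $n\Psi_1(S/n)=n\Psi_1(s)+O(1)$ by \eqref{eq:factor}. Near the other coordinates $V''(x)=B-1/x=O(\eps)$, so $n\Psi=n\Psi_1(s)+O(1)$ as well. Sum \eqref{eq:stirling} over the $\asymp wh^{q-2}$ count vectors.

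(b) In the same way, a box of side $h$ around the uniform vector has weight $\gtrsim\eps^{-(q-1)/2}e^{n\Psi_1(u)}$. A box around the ordered vector, with side $\sqrt{n/\kappa}$ for $S$ and $\sqrt n$ in the other directions, has weight $\gtrsim\kappa^{-1/2}e^{n\Psi_1(a)}$. This suffices if $\kappa\asymp\eps\asymp1$. If $\kappa\to0$ then $\Psi_1(u)-\Psi_1(a)\gtrsim1$, which absorbs the missing factor $\kappa^{-1/2}$ in the first bound. The case $\eps\to0$ is symmetric.

(c) Let $z=\alpha_1=\max_i\alpha_i\le s$ and $b=\frac{1-z}{q-1}<1/B$. Then $V'(z)-V'(b)=\Psi_1'(z)\le0$. Since $V'$ is convex and decreases on $(0,1/B]$, we have $V'\ge V'(b)$ on $(0,b]$ and $V'\le V'(b)$ on $[b,z]$. So on $[0,z]$ the function $V$ lies below its tangent at $b$, which gives $\Psi(\alpha)\le\Psi_1(z)$. By \eqref{eq:factor},
\[
\Psi(\alpha)\le\Psi_1(u)-c\eps(z-u)^2\le\Psi_1(u)-c'\eps\sum_i(\alpha_i-u)^2.
\]
Now sum \eqref{eq:stirling}. Vectors with a coordinate below $1/(2q)$ occur only if $\eps\gtrsim1$, and are then exponentially negligible.

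(d) The function $V$ is uniformly concave on $[0,(1-\eta)/B]$. With \eqref{eq:factor}, regular states with $z=S/n>s$ therefore satisfy
\[
\Psi(\alpha)\le\Psi_1(a)-c\kappa(z-a)^2-c\sum_{i\ge2}\Big(\alpha_i-\frac{1-z}{q-1}\Big)^2,
\]
and we sum as in (c). For the other states, consider a maximizer of $\Psi$ at $B=B_*$ among sorted vectors with $\alpha_1\ge\lim s$. It has $\alpha_2\le1/B_*$, since otherwise the strict convexity of $V$ above $1/B_*$ lets us gain by moving mass from $\alpha_2$ to $\alpha_1$. By strict concavity below $1/B_*$, it has $\alpha_2=\dots=\alpha_q\le1/q$. Hence the maximum under the extra constraint $B_*\alpha_2\ge1-\eta$ is strictly less than $\lim\Psi_1(a)$. By compactness this persists for $\alpha_1\ge s-\delta_0$ and $B$ near $B_*$. So these states are exponentially negligible.
\end{proof}

\section{Random Graph Lemmas}\label{sec:rg}

\subsection{Component sizes}

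\begin{lemma}\label{lem:rg}
Let $C_1,C_2,\dots$ be the components of $G(m,p)$ in decreasing order of size. Suppose $d=mp=O(1)$, and write $\theta=\theta(d)$ and $\gamma=\max\{|d-1|,m^{-1/3}\}$.
\begin{enumerate}
\item[(a)] If $d<1$, then $E\sum_j|C_j|^2\le m/(1-d)$. If $1-d\gtrsim1$, then $E(\sum_j|C_j|^2)^2\lesssim m^2$.
\item[(b)] $E(|C_1|-m\theta)^2+E\sum_{j\ge2}|C_j|^2\lesssim m/\gamma\le m^{4/3}$.
\item[(c)] If $d-1\gtrsim1$, then $E|C_1|=m\theta+O(m^{1/4})$, $\Var|C_1|\gtrsim m$, and
\[
E(|C_1|-m\theta)^4+E\Big(\sum_{j\ge2}|C_j|^2\Big)^2\lesssim m^2 .
\]
\item[(d)] Fix $K$ and let $m\to\infty$. If $(d-1)^3m\to+\infty$, then each of the two events $\pm(|C_1|-m\theta)\ge K\sqrt{m/\gamma}$ has probability $\Omega(1)$. If $d\ge1-O(m^{-1/3})$, then $\Pr(|C_1|\ge Km^{2/3})=\Omega(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $\sum_j|C_j|^2=\sum_v|C(v)|$, dominate each $|C(v)|$ by a branching process, and use Cauchy-Schwarz for the second claim.

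Bollob\'as and Riordan~\cite{BR2} proved that if $d>1$, $\gamma^3m\to\infty$, $x\to\infty$ and $x=O(\sqrt{\gamma^3m})$, then $\Pr(||C_1|-m\theta|\ge x\sqrt{m/\gamma})\le e^{-\Omega(x^2)}$. So for $d\ge1$,
\begin{equation}\label{eq:tail}
\Pr\big(\big||C_1|-m\theta\big|\ge x\sqrt{m/\gamma}\big)\le Ce^{-cx^2}
\end{equation}
whenever $x\le4\sqrt{\gamma^3m}$; for bounded $x$ this is trivial. For larger $x$ put $r=x\sqrt{m/\gamma}>4\gamma m$, and assume $r\le m$. Since $\theta(d)\le2(d-1)$, only an upward deviation is possible. Raising $d$ to $1+r/(4m)$ bounds its probability by $Ce^{-cr^3/m^2}\le Ce^{-cx^2}$. Thus \eqref{eq:tail} holds for all $x$, which gives the upper bounds on the moments of $|C_1|-m\theta$ for $d\ge1$.

For $d\ge1+m^{-1/3}$, the bound $E\sum_{j\ge2}|C_j|^2\lesssim m/\gamma$ is from \cite{LNNP}, as stated in \cite[Lemmas 15 and 17]{GSV}. For $d\le1-m^{-1/3}$, part (b) follows from (a). In between it follows because $\sum_j|C_j|^2$ is increasing in the edge set.

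The mean and variance in (c) are in \cite[Lemma 15]{GSV}. Given $C_1$, the rest of the graph is $G(m-|C_1|,p)$ conditioned on a decreasing event, so by Harris's inequality it is dominated by $G(m-|C_1|,p)$. By \eqref{eq:tail} this graph has mean degree $1-\Omega(1)$, except with probability $e^{-\Omega(m)}$. Part (a) now completes (c).

If $(d-1)^3m\to+\infty$, then $|C_1|$ is asymptotically normal with mean $m\theta$ and variance $m\theta(1-\theta)/(1-d(1-\theta))^2\asymp m/\gamma$ \cite{PW,BR1}. This gives the first claim in (d). The second follows from \cite[Corollary 19]{GSV} and monotonicity.
\end{proof}

\subsection{One step of the chain}

Let $L$ be the size of the largest cluster in the largest color class, and let $R$ be the sum of the squared sizes of all other clusters. Rename the new colors so that this cluster receives color $1$. The new color classes then have sizes
\begin{equation}\label{eq:step}
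A_1=\frac nq+\Big(1-\frac1q\Big)L+\xi_1,\qquad A_i=\frac{n-L}q+\xi_i\quad(i\ge2).
\end{equation}
Given the percolation, the $\xi_i$ are exchangeable and sum to $0$, with $E\xi_i^2\le R$ and $E\xi_i^4\le3R^2$. Note that $A_1=nF(S/n)+(1-1/q)(L-S\theta(pS))+\xi_1$.

\begin{lemma}\label{lem:step}
From a regular state with $pS-1\gtrsim1$,
\[
ES'=nF(S/n)+O(n^{1/4}),\qquad\Var\,S'\asymp n,\qquad E(S'-nF(S/n))^4\lesssim n^2 .
\]
With probability $1-O(n^{-2})$ we have $A_1>\max_{i\ge2}A_i$. If $B\frac{1-F(S/n)}{q-1}\le1-2\eta$, which always holds for $B\le\Bo$, then the next state is regular with probability $1-O(n^{-2})$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rg}(a,c), the fourth moments of $L-S\theta(pS)$ and of the $\xi_i$ are $O(n^2)$. Since $S\theta(pS)\gtrsim n$, Markov's inequality gives the last two claims. The moment estimates hold for $A_1$ by Lemma~\ref{lem:rg}(c), and they pass to $S'$ because $\Pr(S'\ne A_1)=O(n^{-2})$.
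\end{proof}

The next lemma applies to all states. The idea of giving one color to all the large clusters is from \cite{GSV}.

\begin{lemma}\label{lem:force}
From any state, each of the following events has probability $\Omega(1)$.
\begin{enumerate}
\item[(a)] $S'\ge nF(S/n)-Cn^{2/3}$ and $N_2'\le\frac{n-S'}{q-1}+Cn^{2/3}$.
\item[(b)] $S'\le nF(S/n)+Cn^{2/3}$.
\item[(c)] $S'\ge\frac nq+(1-\frac1q)y$ and $N_2'\le\frac{n-S'}{q-1}+O(n^{2/3})$, for any given $y$ with $\Pr(L\ge y)=\Omega(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set aside the largest cluster of each class. By Lemma~\ref{lem:rg}(b), the squared sizes of the other clusters have expected sum $O(n^{4/3})$. Color these other clusters first. With probability as close to $1$ as we wish, the $q$ color totals differ by $O(n^{2/3})$. For (c), intersect this event with $\{L\ge y\}$, and let all the clusters set aside receive the color with the largest total. The last requirement has probability at least $q^{-q}$. Part (a) is the case $y=S\theta(pS)-Cn^{2/3}$.

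For (b), let the clusters set aside receive distinct colors, and require that the one from class $i$ has size $L_i\le N_i\theta(pN_i)+O(n^{2/3})$. Every new class then has size at most $\max_i\{L_i+(n-L_i)/q\}+O(n^{2/3})\le nF(S/n)+O(n^{2/3})$.
\end{proof}

\section{Slow Mixing for $\Bu<B<\Brc$}\label{sec:slow}

Throughout this section we are in the metastable case. Fix an integer $t$ with $|t-sn|\le2w$. Let $\beta=-\ln(1-p)$ and $\lambda=te^{-\beta(t-1)}$, and define
\[
v(m)=\frac{\lambda^me^{\beta\binom m2}}{m!}\quad(m\ge0),\qquad v(m)=0\quad(m<0).
\]
The configurations with color counts $m_1,\dots,m_q$ have total weight $n!\,\lambda^{-n}\prod_iv(m_i)$.

Put $x_*=t(1-\theta(\beta t))$ and $t_*=\lfloor x_*\rfloor$. By Lemma~\ref{lem:F} we have $\beta t-1\asymp\eps$. Hence $t-t_*\asymp\eps n$ and $1-pt_*\asymp\eps$. Also
\begin{equation}\label{eq:balance}
t+(q-1)t_*-n=-qnD(t/n)+O(1)=O(\kappa w)=O(h).
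\end{equation}
The function $\ln\frac{v(m)}{v(m-1)}=\beta(m-t)-\ln(m/t)$ vanishes at $m=x_*$ and at $m=t$, and its second derivative is $m^{-2}$. So it equals $(m-x_*)(m-t)/(2\xi^2)$ for some $\xi$ in the convex hull of $m,x_*,t$. We sum this over consecutive values of $m$, using $h^2\eps\asymp n$ and $h=o(\eps n)$. It follows that $v$ increases on $[0,t_*]$, decreases on $[t_*,t]$, and satisfies, for a constant $\rho<1$,
\begin{gather}
v(m-h)\le\rho\,v(m)\quad(m\le t_*),\qquad v(m+h)\le\rho\,v(m)\quad(t_*\le m\le t-h),\label{eq:decay}\\
v(t_*+j)\asymp v(t_*)\quad\text{and}\quad v(t+j)\asymp v(t)\qquad\text{for }j=O(h).\label{eq:flat}
\end{gather}
Beyond $t$ the function $v$ grows again. The next lemma shows that this growth disappears once clusters larger than
\[
\ell=t-t_*-h
\]
are forbidden. Let $L(m)$ be the size of the largest component of $G(m,p)$.

\begin{lemma}\label{lem:onecolor}
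We have
\begin{align}
v(m)\Pr(L(m)\le\ell)&\lesssim\rho^{(m-t)/h}\,v(t)\qquad(m\ge t),\label{eq:above}\\
v(m)\Pr(L(m)>\ell)&\lesssim\rho^{(t-m)/h}\,v(t)\qquad(m\le t).\label{eq:below}
\end{align}
\end{lemma}

\begin{proof}
Let $\pi(k)=v(k)\Pr(G(k,p)\text{ is connected})$. Since $\binom m2-k(m-k)=\binom k2+\binom{m-k}2$,
\begin{equation}\label{eq:remove}
v(m)\binom mk\Pr\big([k]\text{ is a component of }G(m,p)\big)=\pi(k)\,v(m-k).
\end{equation}
On the event in \eqref{eq:remove}, the rest of the graph is distributed as $G(m-k,p)$.

To break ties, give each component $C$ the score $|C|-U_C$, where the $U_C$ are independent and uniform on $(0,1)$. Let $\Phi_m(y)$ be the probability that all scores in $G(m,p)$ are at most $y$. For $y\in(k-1,k]$,
\[
\Phi_m(y)=E\big[\mathbf 1\{L(m)\le k\}\,(y-k+1)^{\#\{\text{components of size }k\}}\big].
\]
Adding a vertex cannot increase the quantity in brackets, so $\Phi_m(y)$ is nonincreasing in $m$. Put $g(m,y)=v(m)\Phi_m(y)$. Decomposing according to the component with the top score and using \eqref{eq:remove},
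\begin{equation}\label{eq:rec}
g(m,y)=\int_0^y\pi(\lceil x\rceil)\,g(m-\lceil x\rceil,x)\,dx\qquad(m\ge1).
\end{equation}
We claim that
\[
g(m+h,y)\le\rho\,g(m,y)\qquad\text{for all }m\ge t_*\text{ and }0<y\le\ell .
\]
For $m\le t-h$ this follows from \eqref{eq:decay} and the monotonicity of $\Phi_m$. For $m>t-h$, every argument $m-\lceil x\rceil$ in \eqref{eq:rec} lies in $[t_*,m-1]$, by the choice of $\ell$. So the claim follows by induction on $m$. Iterating it down to a point of $(t-h,t]$ and using \eqref{eq:flat} proves \eqref{eq:above}.

For $t-2h<m\le t$, inequality \eqref{eq:below} follows from \eqref{eq:flat}. For smaller $m$, choose $j$ with $m'=m+jh\in(t-2h,t-h]$. If $k>\ell$ then $m'-k\le t_*$. So \eqref{eq:remove} and \eqref{eq:decay} give
\[
v(m)\Pr(L(m)>\ell)\le\sum_{k>\ell}\pi(k)v(m-k)\le\rho^j\sum_{k>\ell}\pi(k)v(m'-k).
\]
By Lemma~\ref{lem:rg}(a), $\Pr(L(m'-k)>\ell)\lesssim h^2/\ell^2=o(1)$. The last sum is therefore at most
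\[
2\sum_{k>\ell}\pi(k)v(m'-k)\Pr(L(m'-k)\le\ell).
\]
By \eqref{eq:remove}, this is $2v(m')$ times the probability that $G(m',p)$ has exactly one component larger than $\ell$. Finally, $v(m')\lesssim v(t)$.
\end{proof}

\begin{lemma}\label{lem:flow}
If $X_0\sim\mu$, then for all $r\ge0$,
\[
\Pr(S_0\le t-r,\ S_1\ge t+r)\lesssim\rho^{r/h}\sqrt\kappa\,Z_s/Z .
\]
\end{lemma}

\begin{proof}
Let $\omega$ be the set of open edges in the step, and let $L_{\max}$ be the size of its largest cluster. The pairs $(X_0,\omega)$ and $(X_1,\omega)$ have the same law $\nu$, the Edwards-Sokal measure~\cite{ES}. So the probability is at most
\[
\nu(S\le t-r,\ L_{\max}>\ell)+\nu(S\ge t+r,\ L_{\max}\le\ell).
\]
Given the coloring, the classes percolate independently. After a union bound over one distinguished color, each term is at most $qn!\lambda^{-n}/Z$ times a sum, over count vectors, of a product with one factor per color.

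In the first term, the distinguished color has size $m\le t-r$ and its factor is the left side of \eqref{eq:below}. Each other color contributes $v(m_i)\mathbf 1\{m_i\le t\}$. In the second term, the distinguished color has size $m\ge t+r$ and its factor is the left side of \eqref{eq:above}. Each other color contributes $v(m_i)\Pr(L(m_i)\le\ell)$.

In both terms, the distinguished factor sums to $O(h\rho^{r/h}v(t))$. By \eqref{eq:decay}, \eqref{eq:above} and $v(t)\le v(t_*)$, each other factor has supremum $O(v(t_*))$ and sum $O(hv(t_*))$. One of the counts is determined by the rest, and for it we use the supremum. The total is
\[
\lesssim\rho^{r/h}h^{q-1}\,n!\,\lambda^{-n}v(t)v(t_*)^{q-1}/Z .
\]
By \eqref{eq:balance} and \eqref{eq:flat}, $n!\lambda^{-n}v(t)v(t_*)^{q-1}$ is comparable to the weight of a count vector with first entry $t$ and the other entries as equal as possible. By \eqref{eq:stirling} and \eqref{eq:factor}, that weight is $\asymp n^{-(q-1)/2}e^{n\Psi_1(s)}$. The lemma follows.
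\end{proof}

\begin{corollary}\label{cor:slow}
In the metastable case, $\Tmix\gtrsim\kappa^{-1}e^{n\Delta}$.
\end{corollary}

\begin{proof}
Let $I$ be the set of integers within $w$ of $sn$, and let $f=|I|^{-1}\sum_{i\in I}\mathbf 1\{S>i\}$. By Lemma~\ref{lem:mass}(b), $\Var_\mu f\gtrsim Z_se^{n\Delta}/Z$. By reversibility, the Dirichlet form of $f$ equals
\[
E\big[(f(X_1)-f(X_0))_+^2\big]=\frac1{|I|^2}\sum_{i,j\in I}\Pr\big(S_0\le\min\{i,j\},\ S_1>\max\{i,j\}\big).
\]
Apply Lemma~\ref{lem:flow} with $t=\lfloor(i+j)/2\rfloor$ and $r=\lfloor|i-j|/2\rfloor$. This bounds the right side by $O((h/w)\sqrt\kappa Z_s/Z)=O(\kappa Z_s/Z)$. So the spectral gap is $O(\kappa e^{-n\Delta})$. We conclude with the bound $\Tmix\ge(\mathrm{gap}^{-1}-1)\ln2$ \cite[Chapter 12]{LPW}.
\end{proof}

\section{Basic rapid mixing results}\label{sec:basic}

\subsection{Hitting times and mixing times}

We write $\tau_{\cU}$ for the hitting time of a set $\cU$, and $\tau_{\cU}^+$ for the first positive time spent in it.

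\begin{lemma}\label{lem:criterion}
Suppose that $\mu(\cU)=\Omega(1)$, that $P^{t}(x,\cdot)$ and $P^{t}(y,\cdot)$ overlap for all $x,y\in\cU$, and that $\Pr_x(\tau_{\cU}\le t')=\Omega(1)$ for all $x$. Then $\Tmix\lesssim t+t'$.
\end{lemma}

\begin{proof}
The operator $P$ is positive semidefinite, since $\langle f,Pf\rangle_\mu=E_\nu[E_\nu(f\mid\omega)^2]$. For $x\in\cU$ let $f=\min\{P^t(x,\cdot)/\mu(\cdot),\ P^t\mathbf 1_{\cU}/\mu(\cU)\}$. The second entry is the density of $\mu(\cdot\mid\cU)P^t$, so $\mu(f)=\Omega(1)$. For every $j\ge0$,
\[
P^{2t+j}(x,\cU)\ge\mu(\cU)\langle f,P^jf\rangle_\mu\ge\mu(\cU)\mu(f)^2=\Omega(1).
\]
So two independent copies, started anywhere, are both in $\cU$ at time $t'+2t$ with probability $\Omega(1)$. Their laws therefore overlap at time $t'+3t$. Repeat this $O(1)$ times.
\end{proof}

For disjoint sets $\cU,\cM$ let $\capa=\Pr_\mu(X_0\in\cM,\ \tau_{\cU}<\tau^+_{\cM})$. The first paragraph of the next proof is the standard capacity identity for mean hitting times; see~\cite{BdH}. We will apply the lemma to the count chain.

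\begin{lemma}\label{lem:cap}
Consider a finite irreducible reversible chain and a constant $\delta>0$. Suppose that
\begin{enumerate}
\item[(i)] $\Pr_x(\tau_{\cU\cup\cM}\le t')\ge\delta$ for all $x$;
\item[(ii)] $d_{TV}(P^t(x,\cdot),P^t(y,\cdot))\le1-\delta$ and $\Pr_y(\tau_{\cM}<t)\le\delta/2$ for all $x,y\in\cU$.
\end{enumerate}
Then $\max_xE_x\tau_{\cM}\lesssim t+t'+\mu(\cM^c)/\capa$.
\end{lemma}

\begin{proof}
Let $H(x)=E_x\tau_{\cM}$, $H_*=\max H$ and $\phi(x)=\Pr_x(\tau_{\cU}<\tau_{\cM})$. Then
\[
\langle(I-P)\phi,H\rangle_\mu=\langle\phi,(I-P)H\rangle_\mu=\mu(\phi)\le\mu(\cM^c).
\]
The function $(I-P)\phi$ has mean zero, vanishes off $\cU\cup\cM$, and is nonnegative on $\cU$. Its integral over $\cM$ is $-\capa$, so its integral over $\cU$ is $\capa$. Since $H=0$ on $\cM$, some $y\in\cU$ has $H(y)\le\mu(\cM^c)/\capa$.

For $x\in\cU$, condition (ii) gives
\[
H(x)\le t+P^tH(x)\le t+P^tH(y)+(1-\delta)H_*\le t+H(y)+(1-\delta/2)H_* .
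\]
Condition (i) gives $H_*\le t'/\delta+\max_{\cU}H$. Combine the two inequalities.
\end{proof}

\subsection{Drift and diffusion}

In the next two lemmas, $(Y_t)$ is a real adapted process, $\zeta$ is its next increment, and moments of $\zeta$ are conditional on the past. The hypotheses need only hold before a stopping time, if reaching that time is also counted as success. In our applications it is reached with probability $o(1)$.

\begin{lemma}\label{lem:drift}
Suppose that $Y_0\ge0$, and that $E\zeta\ge b>0$ and $\Var\,\zeta\le Cn$ whenever $-r\le Y_t<r'$. Let $T=\lceil(r+r')/b\rceil$. With probability at least $1-CnT/r^2$, the process reaches $[r',\infty)$ within $T$ steps without first going below $-r$.
\end{lemma}

\begin{proof}
Stop the process when it leaves $[-r,r')$. By Kolmogorov's inequality, with the stated probability its martingale part stays above $-r$ for $T$ steps. On this event it cannot leave at the bottom, and it cannot remain inside until time $T$.
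\end{proof}

\begin{lemma}\label{lem:diffusion}
Let $W\gtrsim\sqrt n$ and $|Y_0|\le W$. Suppose that $|E\zeta|\lesssim n/W$, $E\zeta^2\gtrsim n$ and $E|\zeta|^3\lesssim n^{3/2}$ whenever $|Y_t|\le2W$. Then, for some constant $K$, with probability $\Omega(1)$ we have $|Y_t|\le K\sqrt n$ at some time $t=O(W^2/n)$.
\end{lemma}

\begin{proof}
Let $\phi(y)=\exp(-M\sqrt{|y|/W})$. For $0<y\le2W$ we have $|\phi'|/\phi''\le3W/M$. Fix the constant $M$ so large that $|\phi'E\zeta|\le\frac14\phi''E\zeta^2$ on this range. There we also have $\phi''(y)\asymp y^{-3/2}W^{-1/2}$ and
\[
\big|\phi(y+\zeta)-\phi(y)-\phi'(y)\zeta-\tfrac12\phi''(y)\zeta^2\big|\lesssim|\zeta|^3y^{-5/2}W^{-1/2}.
\]
For $|\zeta|\le y/2$ this is Taylor's theorem. For $|\zeta|>y/2$ it holds term by term, since $|\phi(y+\zeta)-\phi(y)|\le M\sqrt{|\zeta|/W}$.

So for large $K$, the expected increment of $\phi(Y_t)$ is at least $cn/W^2$ while $K\sqrt n<|Y_t|\le2W$. Let $\tau$ be the exit time from this range. Since $0\le\phi\le1$, optional stopping gives $E\tau\lesssim W^2/n$ and $\Pr(|Y_\tau|\le K\sqrt n)\ge\phi(W)-\phi(2W)=\Omega(1)$. Markov's inequality finishes the proof.
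\end{proof}

\subsection{Coupling in the disordered phase}

Assume $n\eps^3\to+\infty$. Call a color class of size $m$ \emph{light} if $pm\le1-\eps/(2q)$, and call a state light if all its classes are. Let
\[
\cD=\{|N_i-n/q|\le K_0h\text{ for all }i\}.
\]
States in $\cD$ are light. By Lemma~\ref{lem:rg}(a) and Chebyshev's inequality, we can fix $K_0$ so that the chain moves from any light state into $\cD$ with probability at least $1/2$. By \eqref{eq:laplace}, we may also assume that $\mu(\cD)=\Omega(1)$ if $B\le\Bo$.

\begin{lemma}\label{lem:disordered}
From any two states in $\cD$, the laws of the color counts after one step overlap. If $\eps\gtrsim1$, the laws of the configurations after one step overlap.
\end{lemma}

\begin{proof}
For configurations $\sigma,\sigma'$ form the table $m_{ij}=|\sigma^{-1}(i)\cap\sigma'^{-1}(j)|$. We have
\[
P(\sigma,\sigma')=(1-p)^{m(\sigma)}\sum_\omega\Big(\frac p{1-p}\Big)^{|\omega|}q^{-k(\omega)},
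\]
where $\omega$ ranges over the sets of edges that are monochromatic in both, and $k(\omega)$ is the number of clusters. Write $k(\omega)=n-|\omega|+\mathrm{cyc}(\omega)$, with $\mathrm{cyc}$ the dimension of the cycle space. Define $\hat p\le qp$ by $\hat p/(1-\hat p)=qp/(1-p)$. The sum factorizes over the cells of the table:
\begin{equation}\label{eq:product}
P(\sigma,\sigma')=(1-p)^{m(\sigma)}q^{-n}\prod_{i,j}(1-\hat p)^{-\binom{m_{ij}}2}\chi(m_{ij}),\qquad\chi(m)=E\,q^{-\mathrm{cyc}(G(m,\hat p))}.
\end{equation}
Call a table \emph{central} if all its entries are within $Kh$ of $n/q^2$, where $K$ is a large constant. From $\sigma\in\cD$ the table is central with probability at least $1/2$, by Chebyshev's inequality.

Let $m$ be in this range, so that $1-m\hat p\gtrsim\eps$. A vertex added to $G(m,\hat p)$ creates a cycle with probability at most $\hat p^2\sum_j|C_j|^2$. This quantity is increasing in the edge set, while $q^{-\mathrm{cyc}}$ is decreasing. Harris's inequality and Lemma~\ref{lem:rg}(a) give
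\[
0\le\chi(m)-\chi(m+1)\le\chi(m)\,\hat p^2E\sum_j|C_j|^2\lesssim\frac{\chi(m)}{\eps n}.
\]
Since $h=o(\eps n)$, the function $\chi$ varies by a factor $1+o(1)$ over the range.

Given $\sigma$, the probability of a table is proportional to $\prod_{i,j}\hat v(m_{ij})\chi(m_{ij})$, where $\hat v(m)=(1-\hat p)^{-\binom m2}/m!$. On our range, the second differences of $\ln\hat v$ are $(qB-q^2)/n+O(h/n^2)=O(h^{-2})$. The linear part of $\ln\hat v$ plays no role, as the entries sum to $n$. So all central tables with the row sums of $\sigma$ have comparable probabilities. There are $O(h^{q(q-1)})$ of them. For any prescribed column sums within $K_0h$ of $n/q$, at least $h^{(q-1)^2}$ of them have those column sums: choose the entries with $i,j<q$ freely within $h$ of $n/q^2$. Thus each of the $\asymp h^{q-1}$ count vectors of $\cD$ has probability $\gtrsim h^{-(q-1)}$. This proves the first claim.

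If $\eps\gtrsim1$, then $\sum_{i,j}\binom{m_{ij}}2$ varies by $O(n)$ over central tables. By \eqref{eq:product}, $P(\sigma,\cdot)$ then varies by a bounded factor over the set $\Gamma_\sigma$ of those $\sigma'$ that give a central table. Hence $P(\sigma,\sigma')\gtrsim q^{-n}$ on $\Gamma_\sigma$. For large $K$, each $\Gamma_\sigma$ contains at least $3/4$ of all configurations, so any two of them share at least half.
\end{proof}

\subsection{Coupling in the ordered phase}

Assume $B>\Bu$ and $n\kappa^3\to\infty$. Let $z_1=a-c_0\kappa$ and $z_2=a-2c_0\kappa$. By Lemma~\ref{lem:F}, we can choose the constant $c_0>0$ so small that
\[
Bz_2-1\gtrsim1,\qquad1-F'(z_2)\gtrsim\kappa,\qquad B\frac{1-z_2}{q-1}\le1-2\eta .
\]
In particular $z_2>s$ if $B<\Brc$. Define
\[
\cO=\{\text{regular states with }S\ge z_1n\},\qquad T_1=\kappa^{-1}\ln(n\kappa^3).
\]
By \eqref{eq:laplace}, $\mu(\cO)=\Omega(1)$ if $B\ge\Bo$. Let $\vartheta$ be the first time at which the state is not regular or $S<z_2n$.

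\begin{lemma}\label{lem:ordered}
\begin{enumerate}
\item[(a)] From any state in $\cO$, $\Pr(\vartheta\le KT_1)=o(1)$ for every constant $K$.
\item[(b)] For some $t=O(T_1)$, the time-$t$ laws of the count chain from any two states in $\cO$ overlap.
\item[(c)] After $O(\log n)$ further steps, the laws of the configurations overlap.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:step}, regularity is lost with probability $O(n^{-2})$ per step. On $[z_2,z_1]$ we have $nD\gtrsim\kappa^2n\ge n^{1/3}$. As $F$ is increasing, $ES'\ge\min\{S,z_1n\}$ before time $\vartheta$. So the expected increment of $(z_1n-S)_+^2$ is at most $\Var\,S'\le Cn$. The probability that $S$ falls below $z_2n$ within $KT_1$ steps is therefore $O(nT_1/(\kappa n)^2)+o(1)=o(1)$.

(b) For $z\ge z_2$, Lemma~\ref{lem:F} gives $|F(z)-a|\le(1-c\kappa-c|z-a|)|z-a|$. Let $Q_t=S_t-an$. By Lemma~\ref{lem:step}, before time $\vartheta$,
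\begin{equation}\label{eq:contract}
E[Q_{t+1}^2\mid X_t]\le Q_t^2-c\kappa Q_t^2-c|Q_t|^3/n+Cn .
\end{equation}
Here the cross term $O(|Q_t|n^{1/4})$ has been absorbed, using $n^{1/2}/\kappa\le n$. By Jensen's inequality, $y_t=E[Q_t^2;\,t<\vartheta]$ satisfies
\[
y_{t+1}\le y_t\big(1-c\kappa-c\sqrt{y_t}/n\big)+Cn .
\]
While $y_t$ exceeds a large multiple of $n/\kappa$, it halves in $O(\min\{1/\kappa,\,n/\sqrt{y_t}\})$ steps. So it falls to $(\kappa n)^2$ in $O(1/\kappa)$ steps and to $O(n/\kappa)$ in $O(T_1)$ steps, and it remains $O(n/\kappa)$ afterwards.

Run two independent copies, with largest classes $S_t$ and $\tilde S_t$. At a time $O(T_1)$, with probability $\Omega(1)$, neither has been stopped and both are within $O(\sqrt{n/\kappa})$ of $an$. By \eqref{eq:contract} and optional stopping, with probability $1-o(1)$ both then stay regular and within $c_0\kappa n$ of $an$ for the next $O(1/\kappa)$ steps. In that range $|F'-1|\lesssim\kappa$. So Lemma~\ref{lem:diffusion} applies to $S_t-\tilde S_t$ with $W\asymp\sqrt{n/\kappa}$. With probability $\Omega(1)$ we reach two states of $\cO$ with $|S-\tilde S|=O(\sqrt n)$.

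Now use the isolated-vertex coupling of \cite{LNNP,GSV}. Each open graph is contained in a copy of $G(n,p)$, so with probability $1-o(1)$ it has at least $k=\lfloor cn\rfloor$ isolated vertices. In each copy, set $k$ of them aside, give the largest cluster a common color, and color the remaining clusters. By Chebyshev's inequality, with probability $\Omega(1)$ the two vectors of color totals differ by $O(\sqrt n)$. The vertices set aside add a multinomial vector to each. By the local limit theorem, this multinomial law overlaps with its translate by any integer vector of sum zero and length $O(\sqrt n)$. So the counts can be made equal with probability $\Omega(1)$, and then kept equal.

(c) We use the coupling of \cite{CDFR}. Given states $X,Y$ with the same sorted counts, take a permutation $\psi$ of the vertices that maps the classes of $X$ onto those of $Y$, and set $Y'(\psi(x))=X'(x)$. After one such step each color has the same count in both copies. From then on, let $\psi$ preserve colors and fix every vertex at which the copies agree. Agreements persist, and each disagreement disappears with probability $1/q$ per step.
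\end{proof}

\section{Upper bound for bounded $B\ge\Bo$}\label{sec:upper}

In this section $B\ge\Bo$, so $\kappa\asymp1$ and $T_1\asymp\log n$. We first bring the chain to the saddle.

\begin{lemma}\label{lem:tosaddle}
In the metastable case, there is a constant $K$ such that the set $\cM=\{S\ge sn-(K+1)w\}$ satisfies $\max_xE_x\tau_{\cM}\lesssim e^{n\Delta}+\log n$.
\end{lemma}

\begin{proof}
Consider a state with $S=sn-r$, $r\ge Kw$, in which all classes but the largest are light. We claim that with probability $\Omega(1)$ the chain reaches $\cD$ in $O(\log n)$ steps and before $\tau^+_{\cM}$.

Let $r_*=(s-1/B)n\asymp\eps n$. By Lemma~\ref{lem:F} and concavity, $F(z)\le s-(1+2c)(s-z)$ on $[1/B,s]$. By Lemma~\ref{lem:rg}, the quantity $J=E(L-S\theta(pS))^2+ER$ is $O(h^2)$ if $r\le r_*/2$, and is always $O(n^{4/3})$. Suppose $r\le r_*$. By \eqref{eq:step} and Chebyshev's inequality, with probability $1-O(J/r^2)$ we have $A_1\le sn-(1+c)r$ and the other new classes are light. Then either the new state is light, or it has the same form with $r$ multiplied by at least $1+c$.

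Since $w\asymp h$, the failure probabilities sum to $O(K^{-2})+O(n^{4/3}/(\eps n)^2)$, which is below $1/2$ for large $K$. Once $r>r_*$ we have $\theta(pS)=0$, and the next state is light with probability $1-o(1)$. A light state moves into $\cD$ with probability at least $1/2$. If $cK>1$, none of the states after the initial one lies in $\cM$. This proves the claim.

Apply Lemma~\ref{lem:cap} with $\cU=\cD$ and $t=1$. Condition (ii) is Lemma~\ref{lem:disordered}. By Lemma~\ref{lem:force}(a), one step from any state makes all classes but the largest light with probability $\Omega(1)$. So the claim gives (i) with $t'=O(\log n)$. The claim also applies to $\cW_K\subseteq\cM$, so $\capa\gtrsim\mu(\cW_K)$. By Lemma~\ref{lem:mass}(a,c), $\mu(\cM^c)/\capa\lesssim e^{n\Delta}$.
\end{proof}

\begin{lemma}\label{lem:ascent}
Start from a state of $\cM$ in the metastable case, and from any state otherwise. With probability $\Omega(1)$ the chain enters $\cO$ within $O(\log n)$ steps.
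\end{lemma}

\begin{proof}
Suppose $S\ge\bar zn$, where $\bar z$ is a constant whose iterates under $F$, at $B=B_*$, converge to $a$. Then $O(1)$ applications of Lemma~\ref{lem:force}(a) bring the chain into $\cO$. If $B_*>q$ we may take $\bar z=1/q$, and we are done.

Assume now that $B_*\le q$. Put $s=1/q$ if $B\ge q$. Outside the metastable case, put $h=\max\{n^{2/3},|\eps|n\}$. In all cases $h=o(n)$, $s\ge\max\{1/q,1/B\}$ and $F(s)\ge s$. By Lemma~\ref{lem:F} there are constants $c,\delta\in(0,1)$ such that
\begin{equation}\label{eq:expand}
F(z)\ge s+(1+3c)(z-s)\qquad(s\le z\le s+2\delta).
\end{equation}
By the first paragraph, it suffices to reach $S\ge(s+\delta)n$. Call a state \emph{$r$-high} if $S\ge sn+r$ and $N_2\le n/q$.

\emph{Growth.} Consider an $r$-high state with $h\le r\le\delta n$. Lemma~\ref{lem:rg}(a,b) gives $ER\lesssim h^2$. Indeed, in the metastable case the largest class has mean degree $1+\Omega(\eps)$ and the others have mean degree at most $1-\eps/q$. Otherwise $h^2\ge n^{4/3}$, and $N_i\theta(pN_i)=O(|\eps|n)$ for $i\ge2$. Also $L$ dominates the largest component of $G(\lceil sn+r\rceil,p)$. By Lemma~\ref{lem:rg}(b), \eqref{eq:expand} and Chebyshev's inequality, with probability $1-O(h^2/r^2)$,
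\[
\frac nq+\Big(1-\frac1q\Big)L\ge sn+(1+2c)r\qquad\text{and}\qquad\max_i|\xi_i|\le\frac{cr}q .
\]
Then $L\ge r$, and by \eqref{eq:step} the new state is $(1+c)r$-high. The failure probabilities form a geometric series. So for a large constant $K_1$, a $K_1h$-high state leads to $S\ge(s+\delta)n$ in $O(\log n)$ steps with probability at least $1/2$.

\emph{Entry.} It remains to reach a $K_1h$-high state in $O(1)$ steps with probability $\Omega(1)$. In the metastable case we have $S\ge m$ for an integer $m=sn-O(h)$. By Lemma~\ref{lem:rg}(d), $L\ge m\theta(pm)+K_2h$ with probability $\Omega(1)$, for any constant $K_2$. For large $K_2$, Lemma~\ref{lem:force}(c) then gives $S'\ge sn+K_1h$. It also gives $N_2'\le n/q$, because $(s-u)n\asymp\eps n\gg n^{2/3}$.

Outside the metastable case, we first reach $S\ge sn+K_2h$ for a large constant $K_2$. If $\eps=O(n^{-1/3})$, then $sn=n/q+O(n^{2/3})$, and one step suffices by Lemmas~\ref{lem:rg}(d) and~\ref{lem:force}(c). If $n^{1/3}\eps\to-\infty$, then $nD(1/q)\asymp h\gg n^{2/3}$, and $O(1)$ steps suffice by Lemma~\ref{lem:force}(a) and \eqref{eq:expand}. One more application of Lemma~\ref{lem:force}(a) gives a $K_1h$-high state, since $h\ge n^{2/3}$ and the constant $C$ there does not depend on $K_2$.
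\end{proof}

\begin{corollary}\label{cor:upper}
If $B\ge\Bo$ and $B_*<\infty$, then $\Tmix\lesssim e^{n\Delta}+\log n$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:criterion} with $\cU=\cO$, using Lemmas~\ref{lem:ordered}, \ref{lem:tosaddle} and~\ref{lem:ascent}.
\end{proof}

\section{Fast mixing for $B\to\infty$}\label{sec:large}

We need two estimates for $G(m,p)$ with $d=mp\ge10$. A union bound over spanning trees gives
\begin{equation}\label{eq:dense}
E\sum_{j\ge2}|C_j|^2\le\sum_{i\le m/2}i^2\binom mi i^{i-2}p^{i-1}e^{-di/2}\le\frac1p\sum_{i\ge1}\big(de^{1-d/2}\big)^i\lesssim me^{-d/2}.
\end{equation}
In particular $E(m-|C_1|)\lesssim1/p$, and this is trivially true for $d<10$ as well. Next, let $r$ be an integer with $me^{2-d/2}\le r\le m/3$. If $m-|C_1|\ge r$, then some union of components has size in $[r,m/2]$. Hence
\begin{equation}\label{eq:densetail}
\Pr(m-|C_1|\ge r)\le\sum_{r\le i\le m/2}\binom mi e^{-di/2}\le2e^{-r}.
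\end{equation}

\begin{lemma}\label{lem:large}
If $B\to\infty$, then $\Tmix\lesssim1+\ln(n/B)$.
\end{lemma}

\begin{proof}
If $n/B=O(1)$, the expected number of clusters is $O(1)$ from every state. The next state is then the all-$1$ coloring with probability $\Omega(1)$, so $\Tmix=O(1)$.

Otherwise $k=\lfloor n/(20qB)\rfloor\to\infty$. Let $\cG=\{n-S\le k\}$. From any state, with probability $\Omega(1)$ the largest clusters of all classes receive the same color and $n-S'=O(k)$. By \eqref{eq:step} and \eqref{eq:dense}, we always have
\[
E(n-S')\le(1-1/q)(n-S)+O(ne^{-B/(2q)})=(1-1/q)(n-S)+o(k).
\]
So at some time $O(1)$ the chain is in $\cG$ with probability $\Omega(1)$. By color symmetry, two independent copies are then in $\cG$ with the same majority color with probability $\Omega(1)$.

From a state of $\cG$ we have $ER=O(k)$, by \eqref{eq:dense} and Lemma~\ref{lem:rg}(a). By \eqref{eq:densetail} and Chebyshev's inequality, with probability $1-O(1/k)$ both $S-L$ and $|\xi_1|$ are at most $k/(2q)$. Then \eqref{eq:step} gives
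\begin{equation}\label{eq:stay}
n-A_1\le\Big(1-\frac1q\Big)\Big(k+\frac k{2q}\Big)+\frac k{2q}\le k ,
\end{equation}
so the chain stays in $\cG$.

We finish with path coupling~\cite{BD}. Two states of $\cG$ with the same majority color are at Hamming distance at most $2k$. Every state on a shortest path between them has at most $2k$ vertices outside that color. Take two consecutive states on the path, differing at a vertex $x$. Percolate the graph without $x$ identically in both, and color its clusters identically. In each copy, now add the open edges at $x$. Give the merged cluster the color of its largest constituent, with ties broken by a fixed rule, or a fresh color if $x$ is isolated. Each copy makes a correct SW step.

The two new colors of $x$ are independent, so they differ with probability $1-1/q$. Any other disagreement lies in a cluster $C$ that is joined to $x$ and is not the largest of its class. In each copy, the expected total size of such clusters is at most $pE\sum|C|^2$. This is $o(1)$ for the majority class, by \eqref{eq:dense}. It is at most $2pk/(1-2pk)\le1/(9q)$ for any other class. So the expected Hamming distance contracts by the factor $1-1/(2q)$.

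Run this coupling for $O(\log k)$ steps, stopping if a copy leaves $\cG$ or the majority colors differ. The first event has probability $O(\log k/k)$. The second requires Hamming distance at least $n-2k$, so by Markov's inequality and the contraction it has total probability $O(k/n)$. Thus the copies meet with probability $1-o(1)$.
\end{proof}

\section{Lower bound on the mixing time for $B\ge\Bo$}\label{sec:log}

\begin{lemma}\label{lem:log}
If $B\ge\Bo$, then $\Tmix\gtrsim1+\ln(n/B)$.
\end{lemma}

\begin{proof}
Since $\Tmix\ge1$, we may assume $n/B\to\infty$. If $B\to\infty$, take $k$ from Section~\ref{sec:large}, call the states of $\cG$ \emph{good}, and start with $n-S=k$. If $B_*<\infty$, take $k=\lfloor cn\rfloor$ for a small $c$, call the regular states with $S\ge z_2n$ good, and start in $\cO$ with $n-S\ge k$.

In both cases the chain stays good for $\ln k$ steps with probability $1-o(1)$, by \eqref{eq:stay} or Lemma~\ref{lem:ordered}(a). From a good state we have $ER=O(k)$. Also, with probability $1-O(1/k)$ we have $L\ge cS$ and $A_1>\max_{i\ge2}A_i$.

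Let $\phi$ equal $+1$ on $k$ vertices of the initial largest class, $-1$ on $k$ vertices outside it, and $0$ elsewhere. For any state, let $Y$ be the sum of $\phi$ over its largest class, with $Y=0$ in case of a tie. Then $Y_0=k$, while $\mu(Y>0)\le1/2$ by symmetry.

Consider one step from a good state with $Y>0$, and break ties between clusters at random. Given $L$, the largest cluster $C$ of the largest class is a uniform $L$-subset of that class. So $\phi(C)=\sum_{x\in C}\phi(x)$ has conditional mean $YL/S$ and conditional variance at most $2k$. Given the percolation, the sum of $\phi$ over the new class containing $C$ has mean $(1-1/q)\phi(C)$ and variance at most $R$. By Chebyshev's inequality, $Y'\ge c_1Y$ with probability $1-O(k/Y^2)$, for a constant $c_1\in(0,1/2)$.

Let $T\asymp\ln k$ be the largest integer with $c_1^T\ge k^{-1/4}$. Then $Y_T>0$ with probability $1-o(1)-O(Tk^{-1/2})=1-o(1)$. Hence $\Tmix>T$.
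\end{proof}

\section{Mixing Time for $B\le\Bo$}\label{sec:low}

Here $\eps\asymp1$ and $\mu(\cD)=\Omega(1)$. By Lemmas~\ref{lem:criterion} and~\ref{lem:disordered}, the upper bound in \eqref{eq:goal} follows once we show:
\begin{equation}\label{eq:hitD}
\text{from any state, with probability $\Omega(1)$ the chain hits $\cD$ within $O(\kappa^{-1}e^{n\Delta})$ steps.}
\end{equation}
We use three observations throughout.

First, by Lemma~\ref{lem:force}(a), one step makes any state regular with probability $\Omega(1)$. By Lemma~\ref{lem:step}, with probability $1-o(1)$ regularity is then kept for $n$ steps, as long as $pS-1\gtrsim1$.

Second, the error $O(n^{1/4})$ in Lemma~\ref{lem:step} is negligible, since every bound on the drift used below has order at least $n^{1/3}$.

Third, let $\bar z$ be a constant such that, at $B=B_*$, we have $F(z)<z$ on $(1/q,\bar z]$. From $S\le\bar zn$, a bounded number of applications of Lemma~\ref{lem:force}(b) gives a light state. So
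\begin{equation}\label{eq:fall}
\text{from $S\le\bar zn$, with probability $\Omega(1)$ the chain hits $\cD$ within $O(1)$ steps.}
\end{equation}
If $B_*<\Bu$ we may take $\bar z=1$, and so $\Tmix\asymp1\asymp\kappa^{-1}$. Two cases remain.

\subsection{Below and inside the scaling window at $\Bu$}

\begin{lemma}\label{lem:window}
If $B_*=\Bu$ and we are not in the metastable case, then $\Tmix\asymp1/\kappa$.
\end{lemma}

\begin{proof}
Let $Y=S-z_0n$, with $z_0$ from Lemma~\ref{lem:F}(b). Fix $\delta>0$ with $a_u-4\delta>1/\Bu$. By \eqref{eq:fall}, for the upper bound it suffices to reach $Y\le-\delta n$ from a regular state. For a large constant $K$, Lemmas~\ref{lem:F}(b) and~\ref{lem:step} show that $Y$ has drift at most $-cY^2/n$ when $|Y|\ge K\kappa n/2$ and $Y\ge-3\delta n$.

Apply Lemma~\ref{lem:drift} in stages, with $r=2^jK\kappa n$ and $j\ge0$. On the positive side, a stage goes from $Y\le2r$ to $Y\le r$ without exceeding $3r$. On the negative side, for $r<\delta n$, it goes from $Y\le-r$ to $Y\le-2r$ without exceeding $-r/2$. A stage takes $O(n/r)$ steps and fails with probability $O(n^2/r^3)$. The total time is $O(1/\kappa)$. The total failure probability is $O(K^{-3})$, because $n\kappa^3\ge1$.

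It remains to pass from $Y\le K\kappa n$ to $Y\le-K\kappa n$. If $n\kappa^3\to\infty$, then $B<\Bu$ and the drift is at most $-c\kappa^2n$. One more application of Lemma~\ref{lem:drift} succeeds in $O(1/\kappa)$ steps with probability $1-o(1)$. Otherwise $\kappa n\asymp n^{2/3}$. Then Lemma~\ref{lem:diffusion}, applied to $Y+2K\kappa n$ with $W=3K\kappa n$, succeeds in $O(1/\kappa)$ steps with probability $\Omega(1)$. This proves \eqref{eq:hitD}.

For the lower bound, start from a regular state with $|Y|\le1$. While $|Y|\le\kappa n$, the drift is $O(\kappa^2n)$ in absolute value. Over $c/\kappa$ steps it contributes $O(c\kappa n)$, and the martingale part has variance $O(cn/\kappa)=O(c\kappa^2n^2)$. For small $c$, Kolmogorov's inequality shows that $|Y|\le\kappa n$ throughout with probability at least $1/2$. But $\mu(|Y|\le\kappa n)=o(1)$, since the uniform vector is the only global maximizer of $\Psi$ at $\Bu$.
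\end{proof}

\subsection{Above the scaling window}

\begin{lemma}\label{lem:above}
In the metastable case with $B\le\Bo$, we have $\Tmix\lesssim\kappa^{-1}e^{n\Delta}$.
\end{lemma}

\begin{proof}
Let $Y=S-sn$, and fix $\delta>0$ with $\lim s-4\delta>1/B_*$. We claim that, for a large constant $K$, each of the following has probability $\Omega(1)$.
\begin{enumerate}
\item[(A)] From a regular state with $Y\ge-Kw$, the chain enters $\cO$ within $O(T_1)$ steps. Moreover $Y>0$ at all times between the first $O(1/\kappa)$ steps and this entry.
\item[(B)] From a regular state with $Y\le0$, the chain reaches $Y\le-\delta n$ within $O(T_1)$ steps.
\end{enumerate}

Suppose first that $|Y|\le Kw$. We show that with probability $\Omega(1)$ the chain gets beyond a prescribed end of this interval in $O(1/\kappa)$ steps. If $\kappa\to0$, then $\sqrt n=o(w)$. By \eqref{eq:factor}, the drift is $O(\kappa w)=O(n/w)$ when $Y=O(w)$. So Lemma~\ref{lem:diffusion} applies to $Y\mp2Kw$ with $W=3Kw$. If $\kappa\asymp1$, then $w\asymp\sqrt n$ and one step suffices. Indeed, by Lemma~\ref{lem:rg}(d), $L$ deviates in the prescribed direction by any fixed multiple of $\sqrt n$ with probability $\Omega(1)$. By exchangeability, $\xi_1$ is zero or has that sign with conditional probability at least $1/q$.

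Outside the interval, apply Lemma~\ref{lem:drift} in stages with $r=2^jKw$. For (A), a stage goes from $Y\ge r$ to $Y\ge\min\{2r,(z_1-s)n\}$ without falling below $r/2$. By \eqref{eq:factor}, the drift there is $\gtrsim\kappa r$. For (B), a stage with $r<\delta n$ goes from $Y\le-r$ to $Y\le-2r$ without exceeding $-r/2$. The downward drift there is $\gtrsim(\kappa+r/n)r$. Each stage fails with probability $O(w^2/r^2)$, for a total of $O(K^{-2})$. The $O(\ln(n\kappa^3))$ stages with $r\le\kappa n$ take $O(1/\kappa)$ steps each, and the others take $O(1/\kappa)$ steps together. This proves (A) and (B).

Apply Lemma~\ref{lem:cap} with $\cU=\cO$ and with the set $\cM_0$ of Lemma~\ref{lem:mass}(d). Condition (i) holds with $t'=O(T_1)$ by (A). Condition (ii) holds with $t=O(T_1)$ by Lemma~\ref{lem:ordered}(a,b).

To bound the capacity, start the chain from $\mu$. With probability $\gtrsim\mu(\cW_0)$, it starts in $\cW_0\subseteq\cM_0$ and (A) occurs. In that case the last visit to $\cM_0$ before $\tau_{\cO}$ happens at one of the first $O(1/\kappa)$ times. By stationarity, each of these possibilities has probability at most $\capa$. Hence $\capa\gtrsim\kappa\mu(\cW_0)$, and Lemma~\ref{lem:mass}(a,d) gives
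\[
\max_xE_x\tau_{\cM_0}\lesssim T_1+\kappa^{-1}e^{n\Delta}.
\]
From $\cM_0$, with probability $\Omega(1)$ the chain reaches $\cD$ in $O(T_1)$ steps, by (B) and \eqref{eq:fall}. Finally $T_1\lesssim\kappa^{-1}e^{n\Delta}$, because $n\Delta\asymp n\kappa^3$. This proves \eqref{eq:hitD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $e^{n\Delta}\asymp1$ outside the metastable case. For $B\le\Bo$, the first estimate in \eqref{eq:goal} follows from \eqref{eq:fall}, Lemmas~\ref{lem:window} and~\ref{lem:above}, and Corollary~\ref{cor:slow}. For $B\ge\Bo$, the upper bound is given by Corollary~\ref{cor:upper} and Lemma~\ref{lem:large}, and the lower bound by Corollary~\ref{cor:slow} and Lemma~\ref{lem:log}.
\end{proof}

\end{document}
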